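\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Rate-Distortion Function of Overlap Sketching:\\ Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlaps between DNA reads are routinely estimated from short sketches of the reads.
Shomorony and Kamath modeled this task as a distributed source coding problem for i.i.d.~error-free reads whose normalized overlap is either zero or at least $\theta_0$.
They showed that the sketch size $B(D)$ needed for mean squared error $D$ lies between $\Omega(\log(1/D))$ and $O(\theta_0^{-2}\log^2(1/D))$.
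We close this gap, including the leading constant.
For every $\theta_0\in(0,1)$ we prove that $B(D)\sim\frac32\,c(\theta_0)\log(1/D)$ as $D\to0$, where $c(\theta_0)$ is the value of an explicit convex program.
This value is always within $1$ of $\log(2/\theta_0)$, and equals it when $\theta_0$ is a power of $1/2$.
If no minimum overlap is assumed, we prove that $B(D)\sim\frac38\log^2(1/D)$.
\end{abstract}

\section{Introduction}

Genome assembly from long reads begins by finding the pairs of reads that overlap, meaning that a suffix of one read agrees with a prefix of the other.
There are too many pairs to align them all.
Practical tools therefore reduce each read to a short \emph{sketch}, usually by a variant of min-hashing \cite{broder}, and compare the sketches first \cite{berlin,minimap}.
The cost of each comparison grows with the sketch size, so one would like to know how small a sketch can be for a given accuracy.

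Shomorony and Kamath \cite{SK} turned this question into a rate-distortion problem.
Two random binary reads of length $n$ overlap in $\theta n$ positions, where $\theta=0$ or $\theta\ge\theta_0$.
Each read is separately mapped to $B$ bits, and $\theta$ must be estimated with mean squared error at most $D$.
Using a scheme called locational hashing, they showed that for small $D$ the optimal size $B(D)$ in the limit $n\to\infty$ satisfies
\begin{align}
\frac18\log\Big(\frac{1-\theta_0}{D}\Big)\le B(D)\le\frac{24^2}{\alpha_0^2}\ln^2\Big(\frac3D\Big),
\qquad \alpha_0=\frac{\theta_0}{2-\theta_0}.
\label{eq:SK}
\end{align}

To our knowledge, neither bound has been improved.
Later work developed lexicographic sketches into a practical method \cite{lexichash} and analyzed overlap detection from uncompressed short reads \cite{luria}, where the version with sketches is listed as an open problem.
Sketches and hash functions that track shifts of a string have been studied under other criteria \cite{andoni,golan,boyle}.
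Sending the location of an extremum has also been proposed for distributed time-delay estimation and detection \cite{wkw,weiss}, and \cite{weiss} notes that a tight converse is missing in that setting.

Our main result determines $B(D)$ to first order as $D\to0$, for every $\theta_0\in(0,1)$.
When $\theta_0$ is a power of $1/2$, it reads
\begin{align*}
B(D)=\Big(\frac32+o(1)\Big)\log\Big(\frac{2}{\theta_0}\Big)\log\Big(\frac1D\Big).
\end{align*}
Compared with the upper bound in (\ref{eq:SK}), one factor of $\log(1/D)$ disappears, and the dependence on $1/\theta_0$ drops from quadratic to logarithmic.
For $\theta_0=1/4$, the bounds (\ref{eq:SK}) are roughly $\frac18\log(1/D)$ and $28224\ln^2(3/D)$, and the answer is $(4.5+o(1))\log(1/D)$.
The proof needs both a new scheme, which we call \emph{anchored sketching}, and a new converse.
We also find the first-order asymptotics when $\theta_0$ tends to zero with $D$ at any speed, including the case $\theta_0=0$.

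\section{Problem Setting}\label{sec:problem}

We use the model of \cite{SK}.
Let $\theta\in[0,1]$ be such that $\theta n$ is an integer, and let $X$ consist of $(2-\theta)n$ independent uniform bits.
The reads $X_1$ and $X_2$ are the first $n$ and the last $n$ bits of $X$.
We call $\theta$ \emph{admissible} if, in addition, $\theta\in\{0\}\cup[\theta_0,1]$.
We assume $\theta_0<1$, since $\theta_0=1$ is just an equality test.

\begin{defn}
A scheme of size $B$ consists of maps $\Sk:\{0,1\}^n\to\{0,1\}^B$ and $\Dec:\{0,1\}^B\times\{0,1\}^B\to[0,1]$.
Its estimate is $\hat\theta=\Dec(\Sk(X_1),\Sk(X_2))$, and its distortion is the maximum of $E[(\theta-\hat\theta)^2]$ over admissible $\theta$.
\end{defn}

\begin{defn}
The rate-distortion function $B(D)$ is the least $B$ such that, for all sufficiently large $n$, some scheme of size $B$ has distortion at most $D$.
\end{defn}

Our schemes are deterministic, and our lower bounds also hold when the maps depend on shared randomness.
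The results are therefore the same in both models.

\vspace{2mm}
\noindent{\bf Notation:}
Logarithms are in base $2$, $\log^*$ is the iterated logarithm, and $[1:m]=\{1,\dots,m\}$.
The fractional part of $y$ is $\langle y\rangle$.
Position $p$ of a read has \emph{location} $p/n$.
A \emph{profile} is an integrable function $\lambda:\R\to[0,\infty)$ that vanishes outside $[0,1]$, and $\|\cdot\|$ is the $L^1$ norm.
For two profiles we define
\begin{align}
\Phi_{\lambda_1,\lambda_2}(\theta)=\int_0^\theta\min\{\lambda_1(x+1-\theta),\lambda_2(x)\}\,dx,
\label{eq:Phi}
\end{align}
and we write $\Phi_\lambda=\Phi_{\lambda,\lambda}$.

\section{Locational-Hash-based Sketching}\label{sec:loc}

We first recall the scheme of \cite{SK}, because we keep its central idea.
If both encoders select the same position of $X$, then its locations in $X_1$ and $X_2$ differ by exactly $1-\theta$.
Locational hashing selects the start of the smallest suffix under each of $u$ random lexicographic orders, and stores each of the $u$ locations to $v$ bits.
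The decoder subtracts corresponding entries and looks for the most frequent difference.

Under one order, the two selections agree with probability about $\theta/(2-\theta)$.
To make the probability of no agreement as small as $D$, one needs $u$ of order $\log(1/D)$.
To make the quantization error as small as $\sqrt D$, one needs $v$ of order $\log(1/D)$.
The size $uv$ is thus quadratic in $\log(1/D)$.

We change three things.
Positions are selected by a local rule, so that the encoders agree throughout the interior of the overlap except with probability far below $D$.
The digits of the location are coded across the selected positions, and are not repeated at each of them.
Finally, the bits are spread unevenly along the read, since only its ends take part in short overlaps.

\section{Main Results}\label{sec:result}

For $\theta_0\in(0,1)$, define
\begin{align}
c(\theta_0)=\inf\big\{\|\lambda\| : \lambda\text{ is a profile and }\Phi_\lambda(\theta)\ge1\text{ for all }\theta\in[\theta_0,1]\big\}.
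\label{eq:c}
\end{align}
This is a convex program, because $\Phi_\lambda(\theta)$ is concave in $\lambda$.

\begin{theorem}\label{thm:main}
For every $\theta_0\in(0,1)$,
\begin{align}
\lim_{D\to0}\frac{B(D)}{\log(1/D)}=\frac32\,c(\theta_0).
\label{eq:main}
\end{align}
The constant satisfies
\begin{align}
\Big\lfloor\log\frac2{\theta_0}\Big\rfloor\le c(\theta_0)\le\log\frac2{\theta_0}.
\label{eq:cbounds}
\end{align}
In particular, $c(2^{-m})=m+1$ for all integers $m\ge1$. Also, $c(1-1/m)=m/(m-1)$ for all integers $m\ge2$.
\end{theorem}

Informally, $\lambda(x)$ is the density of sketch bits devoted to location $x$, and $\Phi_\lambda(\theta)$ is the amount of information that the two sketches can share.
They must share $\log(1/D)$ bits to rule out $\theta=0$, and a further $\frac12\log(1/D)$ bits to locate $\theta$.

The upper bound follows from the next statement, in which the decoder may decline to answer by returning $\perp$.
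We allow two different profiles because this is needed in Section~\ref{sec:small}.

\begin{proposition}\label{prop:scheme}
Fix profiles $\lambda_1,\lambda_2$ and $\eta>0$.
For all sufficiently large $L$ and all $n\ge n_0(L)$, there are maps $\Sk_1,\Sk_2$ on $\{0,1\}^n$ and a decoder that computes $\hat\theta\in[0,1]\cup\{\perp\}$ from $\Sk_1(X_1)$ and $\Sk_2(X_2)$, with the following properties.
The map $\Sk_i$ outputs at most $\frac32(\|\lambda_i\|+\eta)L$ bits, and $\Sk_1=\Sk_2$ if $\lambda_1=\lambda_2$.
For every $\theta\in[0,1]$ with $\theta n$ an integer,
\begin{align}
E\big[(\theta-\hat\theta)^2\,\one\{\hat\theta\ne\perp\}\big]&\le2^{-L},\label{eq:propa}\\
\Pr(\hat\theta=\perp)&\le2^{-L}\quad\text{if }\Phi_{\lambda_1,\lambda_2}(\theta)\ge1.\label{eq:propb}
\end{align}
\end{proposition}

We describe the scheme in two steps here, and analyze it in Section~\ref{sec:proof}.

\subsection{Anchored Sketching}\label{sec:anchored}

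Choose $\gamma\in(0,1)$ such that $\|\lambda_i\|/(1-\gamma)\le\|\lambda_i\|+\eta/2$ for $i=1,2$.
Then choose $\ep\in(0,1/4)$ such that the integral of $\lambda_2$ over any set of measure at most $4\ep$ is at most $\gamma$.
These are constants, and asymptotic notation refers to $L\to\infty$.
Let $P$ be a prime in $[L,2L]$, and set
\begin{align*}
K=\lceil\log\log L\rceil,\qquad
d=\Big\lceil\frac{L+\log L}{2K\log P}\Big\rceil,\qquad
N=\Big\lceil\frac{K\max_i\|\lambda_i\|}{1-\gamma}\Big\rceil+K.
\end{align*}
Thus
\begin{align}
P^{-2dK}\le2^{-L}/L,\qquad 2dK\log P=(1+o(1))L,\qquad N=O(K).
\label{eq:params}
\end{align}

A \emph{label} consists of a flag, an identifier, and a list of $N$ \emph{seeds}.
In a random label, the flag is $1$ with probability $L^2/n$ and $0$ otherwise, the identifier is uniform on $[1:\lceil2^{3L}\rceil]$, and each seed is uniform on $\F_P^{2d}$, all independently.
Let $\kappa=\lceil4\log n\rceil$.
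We label each position of a string by applying a hash function $h$ to the $\kappa$-mer that starts there.
The last $\kappa-1$ positions have no label.
The encoders use nothing but the labels.
We analyze them in the \emph{ideal model}, in which the labels of $X$ are i.i.d.~random labels and each read inherits the labels of its first $n-\kappa+1$ positions.
Lemma~\ref{lem:hash} below supplies a fixed $h$ that performs essentially as well.

The encoder first selects a few positions, called \emph{anchors}.
The rule is a form of locally consistent parsing \cite{msu,bgp}, and is built on the deterministic coin tossing of Cole and Vishkin \cite{CV}.

\begin{lemma}\label{lem:anchors}
For large $L$ and $n\ge n_0(L)$, there is a rule that selects anchors in a labeled string, using only flags and identifiers, such that any $n$ consecutive positions contain at most $A=O(\log^*L)$ anchors.
In the ideal model there is an event $\G$, determined by the flags and identifiers of $X$, with $\Pr(\G)\ge1-2^{-2L}$ and on which the following hold.
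\begin{itemize}
\item[(i)] Every interval of length $\ep n$ within $X$ contains an anchor of $X$.
\item[(ii)] For $i=1,2$, a position of $X_i$ with location in $[\ep,1-\ep]$ is an anchor of $X_i$ if and only if it is an anchor of $X$.
\end{itemize}
\end{lemma}

Encoder $i$ keeps the anchors with locations in $[\ep,1-\ep]$.
The interval $[x,x')$ between two consecutive kept anchors is a \emph{block}, and $x$ is the location of the block.
This block receives
\begin{align}
\Big\lceil\frac{K}{1-\gamma}\int_x^{x'}\lambda_i(y)\,dy\Big\rceil
\label{eq:tokens}
\end{align}
\emph{tokens}.
Its $j$th token has location $x$ and carries the $j$th seed in the label of the anchor at $x$.
Since $A=o(K)$, the total number $N_i$ of tokens satisfies
\begin{align}
N_i\le K\|\lambda_i\|/(1-\gamma)+A\le N.
\label{eq:Ni}
\end{align}
The first two parts of the sketch are:
\begin{itemize}
\item[(S1)] the number of blocks, and the number of tokens in each block;
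\item[(S2)] the seeds of all tokens, in order.
\end{itemize}

These parts let the decoder line up the blocks.
An \emph{offset} is an integer $t$ with $|t|<A$.
It pairs the $j$th token of block $m+t$ of $X_1$ with the $j$th token of block $m$ of $X_2$, for all $m$ and $j$ such that both tokens exist.
The offset is \emph{accepted} if there are at least $K$ pairs and the two seeds are equal in every pair.
The decoder returns $\perp$ if no offset is accepted, and otherwise continues with the smallest accepted offset.

One could now finish by storing the location of every block to about $L/2$ bits.
This gives sketches of size $O(L\log^*L)$.
The next subsection lowers the cost of the locations to half the cost of the seeds.

\subsection{Anchored Sketching with Coded Locations}\label{sec:coded}

We would like each token to carry a different $1/K$ fraction of the location information.
The encoders do not know which tokens they share, so they cannot number the shared tokens consistently.
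We let the seed of a token decide which linear equations the token carries.
The following family of matrices is a variant of the subspace designs of Guruswami and Xing \cite{GX}.

\begin{lemma}\label{lem:design}
Let $r=\lceil\sqrt{2dK+1}\,\rceil$.
For large $L$, there are matrices $H_w\in\F_P^{d\times d}$, one for each $w\in\F_P^{2d}$, with the following property.
For every set $W$ of seeds with $1\le|W|\le K$, there is a set $\Pi(W)\subseteq[1:d]$ of size at most $r$ such that every $u\in\F_P^d$ is determined by its coordinates in $\Pi(W)$ together with the first $\lceil d/|W|\rceil$ entries of $H_wu$ for all $w\in W$.
\end{lemma}

Fix these matrices and sets.
The $j$th base-$P$ digit of a location $x$ is $\lfloor P^jx\rfloor\bmod P$.
Split the first $Kd$ digits into consecutive groups $u_1(x),\dots,u_K(x)\in\F_P^d$, with the most significant group first.

Tokens with equal seeds carry the same equations.
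Such collisions have probability much larger than $2^{-L}$, so they cannot be ignored.
However, an encoder sees the collisions within its own read.
Let $Z_i$ be the number of tokens of $X_i$ whose seed equals that of an earlier token of $X_i$, and let
\begin{align*}
k_i=\max\{K-Z_i,0\}.
\end{align*}
Encoder $i$ codes only the first $k_i$ groups, and spends the space it saves on more equations for those groups.
Losing one group multiplies the squared error by $P^{2d}$, and one collision has probability about $P^{-2d}$, so the two effects cancel in expectation.
The remaining parts of the sketch are:
\begin{itemize}
\item[(S3)] for each token, with location $x$ and seed $w$, and each $g\in[1:k_i]$, the first $\lceil d/k_i\rceil$ entries of $H_wu_g(x)$;
\item[(S4)] for each block location $x$, each $g\in[1:K]$, and each nonempty set $W$ of at most $K$ seeds from (S2), the coordinates of $u_g(x)$ in $\Pi(W)$;
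\item[(S5)] for each block location $x$ and each $j=0,\dots,Kd$, the two-bit number $\lfloor4\langle P^jx\rangle\rfloor$.
\end{itemize}
Parts (S1) and (S2) determine the format of the rest, and the sketch is padded to a fixed length.
Part (S5) lets the decoder handle the carries that arise when two locations are subtracted.
Given an accepted offset, the decoder computes $\hat\theta$ by the procedure in Lemma~\ref{lem:decode} below.

\section{Extension to Small Overlaps}\label{sec:small}

The assumption that $\theta_0$ is fixed can be removed by using the scheme at many scales.
Let $\theta_0=\theta_0(D)\ge0$ tend to $0$ as $D\to0$; as before, $n\to\infty$ first.
Put
\begin{align*}
L=\log(1/D),\qquad \tau=\max\{\theta_0,\sqrt D\},\qquad q=\log(1/\tau),
\end{align*}
so that $q\to\infty$ and $q\le L/2$.

For $a>0$, let $\psi_a$ equal $1/a$ on $[0,a]$ and $1/(2^ja)$ on $(2^{j-1}a,2^ja]$ for each $j\ge1$.
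This function is nonincreasing, and $\psi_a(\theta)=\frac12\psi_a(\theta/2)$ for $\theta>a$.
Hence $\int_{\theta/2}^\theta\psi_a$ is constant for $\theta\ge a$, and
\begin{align}
\int_0^\theta\min\{\psi_a(\theta-x),\psi_a(x)\}\,dx=2\int_{\theta/2}^\theta\psi_a(x)\,dx=1\qquad(\theta\ge a).
\label{eq:psi}
\end{align}
Fix an integer $b\ge1$ and let $a=2^{-b-1}$.
On $[0,1]$ set $\lambda_1(x)=\psi_a(1-x)$ and $\lambda_2(x)=\psi_a(x)$.
Then $\|\lambda_1\|+\|\lambda_2\|=b+3$, and $\Phi_{\lambda_1,\lambda_2}=1$ on $[a,1]$.

Let $J=\lceil(q+2)/b\rceil$, $n_j=\lceil2^{-jb}n\rceil$ and $L_j=L-2jb+2\log L$.
For $0\le j<J$ we have $L_j\ge2\log L-4$.
So for small $D$ and large $n$, Proposition~\ref{prop:scheme} applies at every scale $j<J$, with these profiles, $\eta=1/2$, length $n_j$ and parameter $L_j$.
The sketch of a read contains, for each $j<J$, the value of $\Sk_1$ on its last $n_j$ bits and the value of $\Sk_2$ on its first $n_j$ bits.
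Its size is at most
\begin{align}
\frac32(b+4)\sum_{j=0}^{J-1}L_j=\Big(\frac32\cdot\frac{b+4}{b}+o(1)\Big)\,q(L-q).
\label{eq:multisize}
\end{align}
At scale $j$, the decoder obtains $\hat\theta_j$ from the suffix of $X_1$ and the prefix of $X_2$.
It returns $(n_j/n)\hat\theta_j$ for the smallest $j$ with $\hat\theta_j\ne\perp$, and returns $0$ if there is no such $j$.

If $\theta n\le n_j$, the two strings at scale $j$ follow the model of Section~\ref{sec:problem} with overlap $\theta n/n_j$.
By (\ref{eq:propa}), answers given at such a scale contribute at most $(n_j/n)^22^{-L_j}\le4D/L^2$ to the distortion.
It remains to consider the event that all such scales return $\perp$.
There are two cases.
\begin{itemize}
\item Suppose that $n_{j+1}<\theta n\le n_j$ for some $j<J$.
Then $\theta n/n_j\ge a$, so the event has probability at most $2^{-L_j}$ by (\ref{eq:propb}).
On this event, both $\theta$ and the output lie in $[0,n_j/n]$.
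It therefore contributes at most $4D/L^2$.
\item Suppose that $\theta n\le n_J$.
Then $\theta\le\tau/2$, so an admissible $\theta$ is at most $\sqrt D/2$.
The output on this event is $0$, and the contribution is at most $D/4$.
\end{itemize}
The distortion is thus at most $4(J+1)D/L^2+D/4\le D$ for small $D$.
Since $b$ in (\ref{eq:multisize}) is arbitrary, we have proved the upper bound in the following theorem.
The lower bound is proved in Appendix~\ref{app:converse}.

\begin{theorem}\label{thm:small}
Let $\theta_0=\theta_0(D)\ge0$ tend to $0$ as $D\to0$, and let $\tau=\max\{\theta_0,\sqrt D\}$. Then
\begin{align*}
B(D)=\Big(\frac32+o(1)\Big)\log\Big(\frac1\tau\Big)\log\Big(\frac\tau D\Big).
\end{align*}
In particular, if $\theta_0=0$, then $B(D)=\big(\frac38+o(1)\big)\log^2(1/D)$.
\end{theorem}

\section{Proof of Main Result}\label{sec:proof}

Here we prove Proposition~\ref{prop:scheme} and deduce the upper bound in (\ref{eq:main}).
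The appendices contain the proofs of the lemmas, the converse, and the evaluation of $c(\theta_0)$.

We start with the size of the sketch.
Parts (S2) and (S3) hold at most $N_i(3d+K)$ field elements, of $\lceil\log P\rceil$ bits each.
By (\ref{eq:params}) and (\ref{eq:Ni}), this is at most $\frac32(\|\lambda_i\|+\eta/2+o(1))L$ bits.
Part (S1) takes $O(A\log N)$ bits, part (S4) takes at most $AK2^Nr\lceil\log P\rceil=L^{1/2+o(1)}$ bits, and part (S5) takes at most $2A(Kd+1)=O(L\log^*L/\log L)$ bits.
These three terms are $o(L)$, which gives the stated size.

Next we bound the errors in the ideal model.
Condition on flags and identifiers for which $\G$ holds.
This fixes the blocks and their token counts, and the seeds remain i.i.d.~uniform.
Call the intervals between consecutive anchors of $X$ the blocks of $X$.
By Lemma~\ref{lem:anchors}, there are integers $a_1,a_2$ such that block $m$ of $X_i$ is block $a_i+m$ of $X$.
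The \emph{true offset} $t^*=a_2-a_1$ pairs tokens that have the same anchor in $X$ and the same index, and hence the same seed.
We call these tokens \emph{shared}.

Suppose that $\Phi_{\lambda_1,\lambda_2}(\theta)\ge1$, which forces $\theta>4\ep$.
In the coordinates of $X_2$, both encoders keep the anchors in $[\ep,\theta-\ep]$.
By Lemma~\ref{lem:anchors}(i), their common blocks cover $[2\ep,\theta-2\ep)$.
The minimum of two integrals is at least the integral of the minimum, so (\ref{eq:tokens}) shows that the number of shared tokens is at least
\begin{align*}
\frac K{1-\gamma}\int_{2\ep}^{\theta-2\ep}\min\{\lambda_1(x+1-\theta),\lambda_2(x)\}\,dx
\ge\frac{K}{1-\gamma}\big(\Phi_{\lambda_1,\lambda_2}(\theta)-\gamma\big)\ge K.
\end{align*}
Thus $t^*$ is accepted on $\G$, and
\begin{align}
\Pr(\hat\theta=\perp)\le2^{-2L}\quad\text{if }\Phi_{\lambda_1,\lambda_2}(\theta)\ge1.
\label{eq:idealb}
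\end{align}

Now let $\theta$ be arbitrary, and consider an offset $t\ne t^*$.
Each of its pairs compares the $j$th seeds of blocks $m$ and $m+t-t^*$ of $X$, for some $m$ and $j$.
The graph of these comparisons is a union of disjoint paths.
The equalities are therefore independent, and each has probability $P^{-2d}$.
Hence
\begin{align}
\Pr(\text{some }t\ne t^*\text{ is accepted}\mid\G)\le2AP^{-2dK}.
\label{eq:false}
\end{align}
If no false offset is accepted and $\hat\theta\ne\perp$, the next lemma applies.

\begin{lemma}\label{lem:decode}
There is a procedure that computes $\hat\theta\in[0,1]$ from the two sketches and an accepted offset, such that if $\G$ holds and the offset is $t^*$, then
\begin{align*}
|\theta-\hat\theta|\le P^{-d\min\{k_1,k_2\}}.
\end{align*}
\end{lemma}

Reveal the seeds of the tokens of $X_i$ one at a time.
Each repeats an earlier seed with conditional probability at most $NP^{-2d}$.
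So $\Pr(Z_i\ge z\mid\G)\le\binom Nz(NP^{-2d})^z\le N^{2z}P^{-2dz}$, and
\begin{align}
E\big[P^{-2dk_i}\mid\G\big]\le\sum_{z=0}^KN^{2z}P^{-2dz}\,P^{-2d(K-z)}\le(K+1)N^{2K}P^{-2dK}.
\label{eq:collisions}
\end{align}
The squared error never exceeds $1$, and $P^{-2d\min\{k_1,k_2\}}\le P^{-2dk_1}+P^{-2dk_2}$.
Combining Lemmas~\ref{lem:anchors} and~\ref{lem:decode} with (\ref{eq:false}) and (\ref{eq:collisions}) gives
\begin{align}
E\big[(\theta-\hat\theta)^2\,\one\{\hat\theta\ne\perp\}\big]\le2^{-2L}+\big(2A+2(K+1)N^{2K}\big)P^{-2dK}\le2^{-L-1}
\label{eq:ideala}
\end{align}
for large $L$.
The last step uses (\ref{eq:params}) and $N^{2K}=L^{o(1)}$.
It remains to leave the ideal model.

\begin{lemma}\label{lem:hash}
For fixed $L$ and large $n$, there is a hash function $h$ such that, for all $\theta$ simultaneously, the left-hand sides of (\ref{eq:propa}) and (\ref{eq:propb}) are within $n^{-1/4}$ of their values in the ideal model.
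\end{lemma}

Together with (\ref{eq:idealb}) and (\ref{eq:ideala}), this proves Proposition~\ref{prop:scheme}.

Finally, let $\lambda$ be feasible in (\ref{eq:c}).
Apply Proposition~\ref{prop:scheme} with $\lambda_1=\lambda_2=\lambda$ and $L=\log(2/D)$, and replace the output $\perp$ by $0$.
The replacement adds no error when $\theta=0$, and adds at most $2^{-L}$ when $\theta\ge\theta_0$.
The distortion is therefore at most $D$, so $B(D)\le\frac32(\|\lambda\|+\eta)\log(2/D)$ for small $D$.
Taking the infimum over $\lambda$ and $\eta$ yields $\limsup_{D\to0}B(D)/\log(1/D)\le\frac32c(\theta_0)$.

\section{Discussion}

We determined the rate-distortion function of error-free overlap sketching to first order.
For a fixed minimum overlap it is linear in $\log(1/D)$, and each halving of $\theta_0$ through the powers of $1/2$ costs another $(\frac32+o(1))\log(1/D)$ bits.
Quadratic growth in $\log(1/D)$, as in (\ref{eq:SK}), is the correct order when $\theta_0$ is polynomially small in $D$.

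We do not have a closed form for $c(\theta_0)$ at every $\theta_0$, but it is a limit of finite linear programs.
Indeed, step profiles suffice in (\ref{eq:c}) because $|\Phi_\lambda-\Phi_{\lambda'}|\le2\|\lambda-\lambda'\|$, and for a step profile on a uniform grid $\Phi_\lambda$ is linear between grid points.
The lower-order terms of our scheme decay slowly, and its hash function and matrices come from the probabilistic method.
An explicit scheme that approaches the limit at practical sketch sizes would be of interest.
Our achievability results do not cover noisy reads.

\appendices

\section{Proof of Lemma~\ref{lem:anchors}}

We use the following standard form of deterministic coin tossing \cite{CV}.
For each $M$ there are an integer $R=O(\log^*M)$ and a deterministic rule that selects a maximal independent set in any directed path whose vertices have distinct identifiers in $[1:M]$.
The decision at a vertex depends only on the part of the path, with its identifiers, within $R$ steps of that vertex.
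We take $M=\lceil2^{3L}\rceil$, so $R=O(\log^*L)$.

Let $S_0$ be the set of positions with flag $1$.
If two of them have the same identifier, select no anchors.
Otherwise construct $S_{j+1}\subseteq S_j$ as follows.
Join consecutive points of $S_j$ whose distance is less than $2^{j+1}$.
Direct the resulting paths from left to right, apply the rule to each path, and keep the selected points.

By induction, distinct points of $S_j$ are at distance at least $2^j$.
Indeed, two points of $S_j$ at distance less than $2^{j+1}$ must then be consecutive, so they are joined and are not both kept.
By maximality, every point of $S_j$ is within $2^{j+1}$ of a point of $S_{j+1}$.
Whether a point is kept depends only on the points of $S_j$, and their identifiers, within distance $(R+1)2^{j+1}$.

Let $J$ be the largest integer with $(R+1)2^{J+1}\le\ep n/4$, and let the anchors be the points of $S_J$.
Since $2^J>\ep n/(16(R+1))$, any $n$ consecutive positions contain at most $A=\lceil16(R+1)/\ep\rceil$ anchors.
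Summing the distances above over $j<J$ gives two further facts.
Every point of $S_0$ is within $\ep n/4$ of an anchor, and whether a position is an anchor depends only on $S_0$ and its identifiers within distance $\ep n/4$.

Cut the labeled positions of $X$ into cells of $\lfloor\ep n/5\rfloor$ consecutive positions, discarding an incomplete last cell.
Let $\G$ be the event that every cell contains a flagged position and that all flagged positions of $X$ have distinct identifiers.
For large $L$ and $n$,
\begin{align*}
1-\Pr(\G)\le\frac{11}{\ep}\,e^{-\ep L^2/6}+\binom{2n}{2}\Big(\frac{L^2}{n}\Big)^22^{-3L}\le2^{-2L}.
\end{align*}
The middle half of an interval of length $\ep n$ contains a whole cell.
On $\G$ it therefore contains a flagged position, which gives (i).
For (ii), consider a position of $X_i$ with location in $[\ep,1-\ep]$.
Since $\kappa=o(n)$, all positions within $\ep n/4$ of it belong to $X_i$ and have the same labels in $X_i$ as in $X$.
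On $\G$, the rule therefore makes the same decision in both strings. \qed

\section{Lower Bound on Sketch Size}\label{app:converse}

Consider a scheme of size $B$ and distortion at most $D$, with $D$ small.
Put $L=\log(1/D)$ and $\rho=L\sqrt D$.
Let $M_i=\Sk(X_i)$, and let $I(\theta)$ be the mutual information $I(M_1;M_2)$ when the overlap is $\theta$.
If there is shared randomness, all information quantities are conditioned on it, and the arguments are unchanged.

The first lemma extracts a profile from an arbitrary scheme.

\begin{lemma}\label{lem:profile}
There is a profile $\lambda$ with $\|\lambda\|\le B$ such that $I(\theta)\le\Phi_\lambda(\theta)$ whenever $\theta n$ is an integer.
\end{lemma}

\begin{proof}
For $p\in[1:n]$, let $\ell_p=I(M_1;X_1[p]\mid X_1[1:p-1])$, and let $\ell_p=0$ for all other integers $p$.
These numbers do not depend on $\theta$, and $\sum_p\ell_p=I(M_1;X_1)\le B$.
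Set $\lambda(x)=n\ell_{\lceil nx\rceil}$.

Write $Y_p=X[1:p]$.
Expanding $I(M_1;M_2,X[p]\mid Y_{p-1})$ by the chain rule in both orders gives
\begin{align*}
I(M_1;M_2\mid Y_{p-1})-I(M_1;M_2\mid Y_p)
=I(M_1;X[p]\mid Y_{p-1})-I(M_1;X[p]\mid Y_{p-1},M_2)\le\ell_p.
\end{align*}
By symmetry, the left-hand side is also at most $I(M_2;X[p]\mid Y_{p-1})$.
This equals $\ell_{p-(1-\theta)n}$, because the bits of $X$ that precede $X_2$ are independent of $(X_2,M_2)$.
Summing over $p$ and using $I(M_1;M_2\mid X)=0$, we get
\begin{align*}
I(\theta)\le\sum_p\min\{\ell_p,\ell_{p-(1-\theta)n}\}=\Phi_\lambda(\theta).\tag*{\qedhere}
\end{align*}
\end{proof}

The second lemma is the source of the factor $3/2$.
As in testing against independence \cite{AC}, it treats mutual information as a divergence between two hypotheses.

\begin{lemma}\label{lem:info}
Let $\Theta$ be a random admissible overlap.
Suppose that $\Theta\ge a\ge2\rho$, and that $\Pr(|\Theta-y|\le\rho)\le\beta$ for every $y\in\R$.
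Then
\begin{align*}
E[I(\Theta)]\ge(1-L^{-2})\log\frac{a^2}{4\beta D}-1.
\end{align*}
\end{lemma}

\begin{proof}
Let $Q_\theta$ be the joint law of the two sketches (and the shared randomness, if any).
The law of each read does not depend on $\theta$, and the reads are independent when $\theta=0$.
Hence $I(\theta)$ is the Kullback--Leibler divergence of $Q_\theta$ from $Q_0$.
For admissible $\theta$, Markov's inequality gives $Q_\theta(|\hat\theta-\theta|\le\rho)\ge1-L^{-2}$.
Let $\pi(\theta)=Q_0(|\hat\theta-\theta|\le\rho)$.
The data processing inequality, applied to the indicator of this event, gives
\begin{align*}
I(\theta)\ge(1-L^{-2})\log(1/\pi(\theta))-1.
\end{align*}
If $|\hat\theta-\Theta|\le\rho$, then $\hat\theta\ge a/2$.
Averaging over $\Theta$ first, and then using the distortion bound at $\theta=0$, we obtain
\begin{align*}
E[\pi(\Theta)]\le\beta\,Q_0(\hat\theta\ge a/2)\le4\beta D/a^2.
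\end{align*}
Jensen's inequality completes the proof.
\end{proof}

\noindent{\bf Converse for Theorem~\ref{thm:main}.}
Let $c_*=\liminf_{D\to0}B(D)/(\frac32\log(1/D))$, which is finite by Section~\ref{sec:proof}.
Take a sequence $D_j\to0$ along which the ratio tends to $c_*$, with corresponding values $L_j$ and $\rho_j$.
For each $j$, take a scheme of size $B(D_j)$ and distortion at most $D_j$, with $n$ sufficiently large.
Let $\lambda^{(j)}$ be its profile from Lemma~\ref{lem:profile}, divided by $\frac32L_j$.
After passing to a subsequence, the measures $\lambda^{(j)}(x)\,dx$ converge weakly to a measure $\mu$ on $[0,1]$ of mass at most $c_*$.

Fix $\theta\in(\theta_0,1)$ and put $s=1-\theta$.
For large $j$, let $\Theta$ be uniform on the multiples of $1/n$ in $[\theta,\theta+1/L_j]$.
Lemma~\ref{lem:info} applies with $a=\theta_0$ and $\beta=3\rho_jL_j$, and gives $E[I(\Theta)]\ge(\frac32-o(1))L_j$.
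By Lemma~\ref{lem:profile}, there are therefore $s_j\to s$ with $\Phi_{\lambda^{(j)}}(1-s_j)\ge1-o(1)$.
For every continuous $f:\R\to[0,1]$,
\begin{align*}
\min\{\lambda^{(j)}(x+s_j),\lambda^{(j)}(x)\}\le f(x)\lambda^{(j)}(x+s_j)+(1-f(x))\lambda^{(j)}(x).
\end{align*}
Integrate over $x$ and let $j\to\infty$.
Since $f$ is uniformly continuous on compact sets, we obtain
\begin{align*}
\int f(y-s)\,d\mu(y)+\int(1-f(y))\,d\mu(y)\ge1.
\end{align*}
Such functions $f$ approximate the indicator of any Borel set in $L^1$ of any finite measure, in particular of the sum of $\mu$ and its translate.
Hence
\begin{align}
\mu(E+s)+\mu(\R\setminus E)\ge1\qquad\text{for all Borel }E\subseteq\R\text{ and all }s\in(0,1-\theta_0).
\label{eq:cut}
\end{align}

We now discard the singular part of $\mu$.
Write $\mu=\lambda(x)\,dx+\nu$, where $\nu$ is concentrated on a Borel set $V$ of Lebesgue measure zero.
By Fubini's theorem, $\int\nu(V+s)\,ds=0$, so $\nu(V+s)=0$ for almost every $s$.
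For such an $s$, take
\begin{align*}
E=\big(\{x:\lambda(x+s)\le\lambda(x)\}\setminus(V-s)\big)\cup V.
\end{align*}
Then $\nu(E+s)=\nu(\R\setminus E)=0$, and (\ref{eq:cut}) becomes $\Phi_\lambda(1-s)\ge1$.
The function $\Phi_\lambda$ is continuous, because translation is continuous in $L^1$.
So $\Phi_\lambda\ge1$ on all of $[\theta_0,1]$, and $c(\theta_0)\le\|\lambda\|\le c_*$.
This completes the proof of (\ref{eq:main}). \qed

\vspace{2mm}
\noindent{\bf Converse for Theorem~\ref{thm:small}.}
For a profile $\lambda$ and $t\le1/2$, let $\Lambda(t)=\int_0^t\lambda+\int_{1-t}^1\lambda$, so that $0\le\Lambda(t)\le\|\lambda\|$.
In (\ref{eq:Phi}), bound the minimum by its first argument for $x\le\theta/2$ and by its second argument for $x>\theta/2$.
This gives
\begin{align}
\Phi_\lambda(\theta)\le\Lambda(\theta)-\Lambda(\theta/2)\qquad(\theta\le1/2).
\label{eq:octave}
\end{align}
Let $J=\lfloor\log(1/\max\{\theta_0,2\rho\})\rfloor-1$.
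With $q=\log(1/\tau)$, we have $J=(1-o(1))q$ and $J\le q\le L/2$.
Let $T=\lceil1/\rho\rceil$, take $n$ to be a large multiple of $2^{J+2}T$, and let $U$ be uniform on $\{\frac14+\frac{i}{4T}:i\in[1:T]\}$.
For $0\le j<J$, the overlap $2^{-j}U$ is admissible.
It satisfies the hypotheses of Lemma~\ref{lem:info} with $a=2^{-j-2}$ and $\beta=9\cdot2^j\rho$, since $8\cdot2^j\rho+1/T\le\beta$.
Thus
\begin{align*}
E[I(2^{-j}U)]\ge(1-L^{-2})\Big(\frac32(L-2j)-\log(576L)\Big)-1.
\end{align*}
On the other hand, Lemma~\ref{lem:profile} and (\ref{eq:octave}) give $\sum_{j=0}^{J-1}I(2^{-j}U)\le\Lambda(U)\le B$.
Therefore
\begin{align*}
B\ge\frac32J(L-J)-O(J\log L)\ge\Big(\frac32-o(1)\Big)q(L-q),
\end{align*}
and $q(L-q)=\log(1/\tau)\log(\tau/D)$. \qed

\section{Evaluation of $c(\theta_0)$}

Let $m=\lfloor\log(1/\theta_0)\rfloor$ and $y=2^{-m}/\theta_0\in[1,2)$.
For the upper bound in (\ref{eq:cbounds}), take $\lambda(x)=\psi_{\theta_0}(\min\{x,1-x\})$ on $[0,1]$.
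Since $\psi_{\theta_0}$ is nonincreasing, $\lambda(x)\ge\psi_{\theta_0}(x)$ and $\lambda(x+1-\theta)\ge\psi_{\theta_0}(\theta-x)$ for $x\in[0,\theta]$.
So $\lambda$ is feasible by (\ref{eq:psi}).
Direct integration gives
\begin{align*}
\|\lambda\|=2\int_0^{1/2}\psi_{\theta_0}(x)\,dx=m+y\le m+1+\log y=\log(2/\theta_0).
\end{align*}

For the lower bound, let $\lambda$ be feasible.
If $m=0$, then $\|\lambda\|=\Phi_\lambda(1)\ge1$.
Suppose that $m\ge1$.
Bounding the minimum in (\ref{eq:Phi}) by the average gives $\Lambda(2^{-m})\ge2\Phi_\lambda(2^{-m})\ge2$.
By (\ref{eq:octave}), $\Lambda(2^{-j})-\Lambda(2^{-j-1})\ge1$ for $1\le j<m$.
Adding these inequalities gives $\|\lambda\|=\Lambda(1/2)\ge m+1$, which proves (\ref{eq:cbounds}).

Finally, let $\theta_0=1-1/m$, where $m$ now denotes any integer at least $2$.
The constant profile $1/\theta_0$ is feasible and has norm $m/(m-1)$.
For any feasible $\lambda$,
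\begin{align*}
\|\lambda-\lambda(\cdot+1/m)\|=2\|\lambda\|-2\Phi_\lambda(\theta_0)\le2\|\lambda\|-2.
\end{align*}
The triangle inequality then gives $2\|\lambda\|=\|\lambda-\lambda(\cdot+1)\|\le m(2\|\lambda\|-2)$, so $\|\lambda\|\ge m/(m-1)$. \qed

\section{Proof of Lemma~\ref{lem:design}}

For large $L$ we have $r\le d$ and $P\ge5$.
Choose the matrices $H_w$ independently and uniformly.
For a set $W$, let $H_W$ be the matrix obtained by stacking the first $\lceil d/|W|\rceil$ rows of each $H_w$, $w\in W$.
It has at least $d$ independent uniform rows, so it annihilates a given $r$-dimensional subspace with probability at most $P^{-rd}$.
There are at most $4P^{r(d-r)}$ such subspaces, and at most $P^{2dK}$ sets $W$.
The probability that some $H_W$ has a kernel of dimension at least $r$ is therefore at most $4P^{2dK-r^2}\le4/P<1$.

Fix matrices for which every kernel has dimension less than $r$.
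Let $\Pi(W)$ be the set of pivot coordinates of an echelon basis of $\ker H_W$.
A vector in $\ker H_W$ that vanishes on $\Pi(W)$ is zero, which is the required property. \qed

\section{Proof of Lemma~\ref{lem:decode}}

We describe the procedure assuming that $\G$ holds and the offset is $t^*$.
On other inputs it runs the same steps, and returns $0$ if a step cannot be carried out.
Let $k_-=\min\{k_1,k_2\}$ and $k_+=\max\{k_1,k_2\}$.
If $k_-=0$, any output in $[0,1]$ will do, so assume $k_-\ge1$.

There are at least $K$ shared tokens, and only $Z_i$ tokens of $X_i$ repeat an earlier seed.
The shared tokens therefore carry at least $K-\min\{Z_1,Z_2\}=k_+$ distinct seeds.
Choose a set $W$ of $k_+$ such seeds, and for each $w\in W$ choose a shared token that carries it.
Let $x_w$ be the location of this token in $X_1$.
Its location in $X_2$ is $x_w-s$, where $s=1-\theta$.
For $0\le j\le Kd$, define
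\begin{align*}
e_j(w)=\lfloor P^jx_w\rfloor-\lfloor P^j(x_w-s)\rfloor,\qquad
f_j(w)=\langle P^jx_w\rangle-\langle P^j(x_w-s)\rangle.
\end{align*}
Then
\begin{align}
P^js=e_j(w)+f_j(w),\qquad |f_j(w)|<1,\qquad e_0(w)=0.
\label{eq:ef}
\end{align}
From (S5), the decoder obtains numbers $\tilde f_j(w)$ with $|\tilde f_j(w)-f_j(w)|<1/4$.

Fix $w_0\in W$.
By (\ref{eq:ef}), the integer $e_j(w)-e_j(w_0)$ equals $f_j(w_0)-f_j(w)$.
The decoder knows the latter with error less than $1/2$, so it knows this integer exactly.
Let
\begin{align*}
v_g(w)=u_g(x_w)-u_g(x_w-s)\in\F_P^d.
\end{align*}
The entries of $v_g(w)$ are the residues $e_j(w)\bmod P$ for $(g-1)d<j\le gd$.
Hence the decoder knows $v_g(w)-v_g(w_0)$ for all $g$ and all $w\in W$.

Now let $g\le k_-$.
Since $\lceil d/k_+\rceil\le\lceil d/k_i\rceil$ for $i=1,2$, subtracting the two parts (S3) gives the first $\lceil d/k_+\rceil$ entries of $H_wv_g(w)$ for every $w\in W$.
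Using the known differences, the decoder obtains the same entries of $H_wv_g(w_0)$.
The seeds in $W$ appear in both sketches, so subtracting the two parts (S4) gives the coordinates of $v_g(w_0)$ in $\Pi(W)$.
By Lemma~\ref{lem:design}, this determines $v_g(w_0)$.
The decoder thus knows $e_j(w_0)\bmod P$ for all $j\le dk_-$.

It then recovers the integers $e_j(w_0)$ one at a time, starting from $e_0(w_0)=0$.
Dropping the argument $w_0$, equation (\ref{eq:ef}) gives $e_j=Pe_{j-1}+Pf_{j-1}-f_j$.
So
\begin{align*}
|e_j-Pe_{j-1}-P\tilde f_{j-1}|<P/4+1<P/2,
\end{align*}
and only one integer with the known residue satisfies this inequality.
Finally, with $j=dk_-$, the decoder returns $1-P^{-j}e_j$, clipped to $[0,1]$.
By (\ref{eq:ef}), the error is less than $P^{-dk_-}$. \qed

\section{Proof of Lemma~\ref{lem:hash}}

Let $h$ assign an independent random label to each $\kappa$-mer.
Fix $\theta$.
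Each of the two quantities has the form $f(h)=E_X[F]$, where $F\in[0,1]$ is a function of the labels of $X$.
Let $\bar f$ be the mean of $F$ in the ideal model.

Let $X'$ be an independent copy of $X$.
In a uniform binary string, the $\kappa$-mers at two distinct positions agree with probability $2^{-\kappa}$, whether or not they overlap.
So all $\kappa$-mers of $X$ and $X'$ are distinct except with probability at most $\binom{4n}{2}n^{-4}\le8n^{-2}$.
For any fixed pair of strings whose $\kappa$-mers are all distinct, the labels are i.i.d.~over the choice of $h$.
It follows that
\begin{align*}
|E_h[f(h)]-\bar f|\le8n^{-2}\qquad\text{and}\qquad|E_h[f(h)^2]-\bar f^{\,2}|\le8n^{-2}.
\end{align*}
Hence $E_h[(f(h)-\bar f)^2]\le24n^{-2}$, and Markov's inequality gives $\Pr_h(|f(h)-\bar f|>n^{-1/4})\le24n^{-3/2}$.
There are $n+1$ values of $\theta$ and two quantities for each.
For large $n$, a union bound shows that a single $h$ works for all of them. \qed

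\end{document}
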